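# Robust Shortest Paths under Low-Dimensional Uncertainty of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the min-max shortest path problem in a directed graph with $n$ arcs whose non-negative costs range over a convex set of dimension $k$, given by oracles. For every such set we obtain a randomized $(1+\varepsilon)$-approximation which solves $(1/\varepsilon)^{O(k)}$ nominal shortest path problems. After a standard normalization of the set, it needs $(1/\varepsilon)^{O(k)}n\log n$ arithmetic operations and oracle calls. Hence there is a randomized polynomial-time approximation scheme for $O(\log n)$ correlated directions of uncertainty, regardless of how they are coupled. This covers budgeted-ellipsoidal sets with that many axes and any budget. Under the randomized exponential time hypothesis the exponent $O(k)$ is optimal for every shape, and the dimension bound $O(\log n)$ is optimal in general. The analysis rests on a covering estimate which we derive from the recent solution of Bourgain's slicing problem.

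**Keywords** Robust Optimization · Shortest Path · Correlated Uncertainty · Approximation Scheme · Log-Concave Measures

## 1 Introduction

Let $X\subseteq\{0,1\}^n$ be the set of incidence vectors of the $s$-$t$ paths in a directed graph with $n$ arcs. For known costs $c\ge0$ the nominal problem

$$\min_{x\in X}c^\top x \tag{1}$$

is solved by Dijkstra's algorithm. If we only know that $c$ belongs to an uncertainty set $U$, the robust approach asks for a solution of

$$\min_{x\in X}\max_{c\in U}c^\top x. \tag{2}$$

Problem (2) is usually studied for one class of sets at a time. Under budgeted uncertainty it reduces to $n+1$ nominal problems [4], but these sets cannot express correlations. It is *NP*-hard for two scenarios [16], and hence for convex sets of dimension one. For an unbounded number of scenarios it has no constant-factor approximation under standard assumptions [14].

Kurtz [17] introduced budgeted-ellipsoidal sets in order to model correlations without being too conservative. A scenario is a combination of the axes of an ellipsoid, and a budget $\Gamma$ restricts how the axes can be used together. He proved *NP*-hardness for every fixed $\Gamma$, and his polynomial cases all require uncorrelated sets. This raises the question of how much correlation can be handled efficiently, and whether the answer depends on the way the axes are coupled.

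We answer this question for approximate solutions, measuring correlation by the dimension $k$ of $U$. **For every convex set $U\subseteq\mathbb R^n_+$ of dimension $k$, a randomized algorithm approximates Problem (2) within $1+\varepsilon$ by solving $(1/\varepsilon)^{O(k)}$ nominal shortest path problems.** If $U$ is given by oracles in the normal form of Section 2, the total work is $(1/\varepsilon)^{O(k)}n\log n$. The constants do not depend on the shape of $U$. For fixed $\varepsilon$ the algorithm is polynomial up to $k=O(\log n)$. Under the randomized exponential time hypothesis no shape allows the running time $(1/\varepsilon)^{o(k)}n^{O(1)}$, and for simplices the polynomial range cannot be enlarged.

The closest earlier results concern lists of scenarios. For $k$ scenarios, rounding and dynamic programming give running time $(n/\varepsilon)^{O(k)}$ [25,22,1]. The same rounding works for any set of dimension $k$, but the bound is polynomial only for constant $k$. Chen et al. [7] treat $O(\log n)$ budget constraints arising in norm minimization and reach a constant factor in time $n^{O(\log\log n)}$. Ashvinkumar [3] recently gave a deterministic near-linear-time approximation for restricted shortest paths in directed graphs, and also considers several resources. Our contribution is the single-exponential dependence on the *dimension*. It would not follow from a single-exponential dependence on the number of scenarios, because already a $k$-dimensional ball needs $2^{\Omega(k)}$ scenarios to be approximated well.

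We replace the worst case of a cost function $f$ by $\ln\mathbb E\exp(f)$, where the scenario is drawn from a log-concave measure. This smoothing is familiar from simulated annealing and the entropic barrier [12,6]. It is close to the maximum when its value is much larger than $k$, and close to a nominal cost when its value is much smaller than one. Our algorithm passes from the first regime to the second by cutting the unknown path recursively into pieces. The rest of the path acts on a piece only by changing the measure, and we enumerate these changes. The key point is that the logarithm of the number of distinguishable changes decreases rapidly with the depth of the recursion.

This last fact is a covering estimate. It is a non-symmetric, primal counterpart of the weak dual Sudakov inequality that Mendelson, Milman and Paouris [19] obtained from the slicing conjecture. Our proof follows their approach of passing through a Euclidean ball. It uses entropy bounds of Giannopoulos and Milman [8] and the proof of the conjecture by Klartag and Lehec [15], which builds on Guan [10].

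Section 2 contains the model, the lower bounds and the covering estimate. Section 3 presents the algorithm and the main result, Theorem 2. In Section 4 we apply it to budgeted-ellipsoidal sets.

## 2 Low-Dimensional Uncertainty

Let $B$ be the Euclidean unit ball. We consider sets

$$U=\{c_0+Vz\mid z\in Z\}\subseteq\mathbb R^n_+,\qquad B\subseteq Z\subseteq 2k^2B, \tag{3}$$

where $k\ge1$, $V\in\mathbb R^{n\times k}$, and the *shape* $Z\subset\mathbb R^k$ is a convex body. Every compact convex subset of $\mathbb R^n_+$ of dimension $k$ has this form. For a body given by a separation oracle and by inner and outer balls, suitable coordinates can be computed in polynomial time [9]. A non-convex set can be replaced by its convex hull.

We access $Z$ through separation and linear optimization oracles, and we count oracle calls and arithmetic operations. We assume that $n\ge2$, that $t\ne s$ is reachable from $s$, and that no vertex is isolated.

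Let $\mathcal A$ be the $(k+1)$-dimensional space of affine functions on $Z$, ordered pointwise, and put $M(f):=\max_{z\in Z}f(z)$. Each arc $e$ has the cost function $a_e(z):=(c_0+Vz)_e\ge0$. For a walk $W$ let $a(W)$ be the sum of its arc functions, counted with multiplicity. Problem (2) asks for an $s$-$t$ path $P$ minimizing $M(a(P))$, and we denote the optimal value by $\mathrm{OPT}$. It suffices to find a good walk, since deleting cycles does not increase $a(W)$.

We first show what running time one can hope for. By ETH we mean the hypothesis that 3-SAT has no bounded-error randomized algorithm with running time $2^{o(N)}$. Here $N$ may count both variables and clauses [11].

**Proposition 1** *Assume ETH, and let $I$ denote the input length.*

*(a) For any fixed sequence of shapes $Z_k\subset\mathbb R^k$, $k\in\mathbb N$, as in (3), Problem (2) has no approximation scheme with running time $(1/\varepsilon)^{o(k)}I^{O(1)}$.*

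*(b) For simplices, no ratio below $3/2$ can be achieved in time $2^{o(k)}I^{O(1)}$.*

*Proof* Both reductions use the usual chain with one pair of parallel arcs for each Boolean variable, one arc per literal. Paths correspond to truth assignments.

(a) We reduce from 1-in-3-SAT, to which 3-SAT reduces with linear growth [24]. Split the clauses into $k=\lceil N/\log_2N\rceil$ groups of size at most $\lceil\log_2N\rceil$, and number each group from $0$. Append one more arc to the chain.

Give each arc a vector $y_e\in\mathbb Z^k$ with one coordinate per group. The $i$-th clause of a group contributes $4^i$ to the arc of each of its literals and $-4^i$ to the last arc. All entries are at most $4N^2$ in absolute value. Along a path, a coordinate sums to $\sum_i4^i(u_i-1)$, where $u_i\in\{0,1,2,3\}$ counts the true literals of clause $i$. This sum vanishes only if all $u_i=1$, as one sees by considering the smallest $i$ with $u_i\neq1$.

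Put $a_e(z):=A+y_e^\top z$ with $A:=8k^3N^2$. These functions are non-negative on $Z_k$. All paths have the same number $\ell\le N+1$ of arcs. A satisfying assignment has robust value $\ell A$. Since $B\subseteq Z_k$, any other has value at least $\ell A+1$. So $\varepsilon=1/(2\ell A)$ decides the instance, and $(1/\varepsilon)^{o(k)}=2^{o(N)}$.

(b) This is a standard reduction from 3-SAT; compare [14]. Each clause gives a vertex of the simplex, and in this scenario a path pays the number of false literals of the clause. The optimal value is at most $2$ for a satisfiable formula and $3$ otherwise. ∎

Padding the instances of (b) with arcs of cost zero shows that, under ETH, a polynomial-time scheme cannot extend to dimensions $\omega(\log n)$.

### 2.1 Smoothing the Worst Case

Let $\mu$ be the uniform distribution on $Z$. A *tilt* is a probability measure on $Z$ whose density is proportional to $\exp(f)$ for some $f\in\mathcal A$. Every tilt $\nu$ is log-concave. Define

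$$\Phi_\nu(f):=\ln\mathbb E_\nu\exp(f),\qquad f\in\mathcal A.$$

This function is convex and monotone. It satisfies $\mathbb E_\nu f\le\Phi_\nu(f)\le M(f)$ and $\Phi_\nu(f+g)\le\Phi_\nu(f)+M(g)$. Let $\nu^f$ be the tilt whose density with respect to $\nu$ is proportional to $\exp(f)$. Then

$$\Phi_{\nu^f}(g)=\Phi_\nu(f+g)-\Phi_\nu(f). \tag{4}$$

For $h>0$ let $\|\cdot\|_{\nu,h}$ be the norm on $\mathcal A$ with unit ball $\{f\mid\Phi_\nu(f)\le h,\ \Phi_\nu(-f)\le h\}$. The non-negative part of this ball is

$$G_{\nu,h}:=\{f\in\mathcal A\mid f\ge0,\ \Phi_\nu(f)\le h\}.$$

We omit the indices when they are clear.

**Lemma 1** *(a) For $f\ge0$ and $0<\eta<1$ we have $\Phi_\mu(f)\ge(1-\eta)M(f)-k\ln(1/\eta)$.*

*(b) If $f\in G_{\nu,h}$, $0<\xi<1$ and $\|y\|_{\nu,h}\le\xi$, then*

$$\big|\Phi_\nu((1-\xi)f+y)-\Phi_\nu((1-\xi)f)\big|\le h\|y\|_{\nu,h}/\xi .$$

*Proof* (a) Let $z^*$ maximize $f$. The set $(1-\eta)z^*+\eta Z$ has $\mu$-measure $\eta^k$, and $f\ge(1-\eta)M(f)$ on it.

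(b) We may assume $\beta:=\|y\|/\xi>0$. The function $\varphi(u):=\Phi((1-\xi)f+uy/\beta)$ is convex, and $\varphi(0)\ge0$. For $u=\pm1$ its argument is a convex combination of $f$ and a function of norm one, so $\varphi(\pm1)\le h$. Therefore

$$-\beta h\le-\beta(\varphi(-1)-\varphi(0))\le\varphi(\beta)-\varphi(0)\le\beta(\varphi(1)-\varphi(0))\le\beta h.\qquad∎$$

### 2.2 A Covering Estimate

The usual volume argument covers $G_{\nu,h}$ by $(3/\delta)^{k+1}$ balls of radius $\delta\le1$. We show that far fewer balls suffice if $h$ is small compared with $k$.

The letter $C$ denotes absolute constants, whose value may change. For a convex body $A$ in an $m$-dimensional space, $A^\circ$ is its polar and $\operatorname{vrad}(A)$ is the radius of the Euclidean ball of equal volume. A random vector is *isotropic* if it has mean zero and identity covariance. Orthogonal projections of isotropic log-concave vectors are again isotropic and log-concave. We use the following results; see [5] for background.

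**(F1) Slicing [15].** The density of an isotropic log-concave vector in $\mathbb R^m$ is at most $C^m$.

**(F2) Centroid bodies [21,5].** For such a vector $Y$, let $K_p(Y)$ be the symmetric convex body with support function $\theta\mapsto(\mathbb E|\theta^\top Y|^p)^{1/p}$. Then $K_q(Y)\subseteq C(q/p)K_p(Y)$ for $1\le p\le q$, and $\operatorname{vrad}(K_p(Y))\le C\sqrt p$ for $1\le p\le m$.

**(F3) Blaschke–Santaló inequality [5].** If $A$ has centroid $0$, then $\operatorname{vrad}(A)\operatorname{vrad}(A^\circ)\le1$.

**(F4) Difference bodies [23].** For a convex body $T\subset\mathbb R^k$ and an $m$-dimensional subspace $F$,

$$\operatorname{vrad}((T-T)\cap F)\le C\frac km\max_{\theta\in T}\operatorname{vrad}((T-\theta)\cap F).$$

**(F5) Entropy bounds [8, Theorem 4 and Remark 6].** Let $K=-K$ be a convex body in $\mathbb R^k$, and let $w_m$ be the supremum of $\operatorname{vrad}(K\cap F)$ over all $m$-dimensional subspaces $F$. For an integer $1\le j\le k$ put

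$$r:=C\,\frac kj\,\ln\Big(\mathrm e+\frac kj\Big)\max_{1\le m\le j}2^{-j/(3m)}w_m .$$

Then $K$ is covered by $2^j$ translates of $rB$, and $B$ is covered by $2^j$ translates of $rK^\circ$.

Since $2^{-u/3}u^{3/2}$ and $u^{-1/2}\ln(\mathrm e+u)$ are bounded for $u\ge1$, the radius in (F5) satisfies

$$w_m\le b\,(k/m)^{3/2}\ \text{ for all }m\quad\Longrightarrow\quad r\le Cb\,(k/j)^3. \tag{5}$$

**Theorem 1** *Let $\nu$ be a tilt, $h>0$, $0<\delta\le1$ and $\rho:=(1+h)/(k\delta^2)$. Then $G_{\nu,h}$ can be covered by at most*

$$(3/\delta)^{\,Ck\min\{1,\ \rho^{1/12}\}}$$

*balls of radius $\delta$ in the norm $\|\cdot\|_{\nu,h}$.*

*Proof* By the volume bound we may assume that $\rho$ is below a small absolute constant. In particular $p:=\max\{1,h\}\le k$. The statement is invariant under affine changes of coordinates, so we may also assume that a random vector $Y$ with law $\nu$ is isotropic. Consider the convex body

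$$T:=\{\theta\in\mathbb R^k\mid 1+\theta^\top z\ge0\ \text{ for all }z\in Z\}.$$

*Step 1: covering $T$ by Euclidean balls.* Let $F$ be an $m$-dimensional subspace and $\theta_0\in T$, and suppose that $A:=(T-\theta_0)\cap F$ has positive volume in $F$. Let $Y'$ be the projection of $-Y$ onto $F$. Every $\theta\in A$ satisfies $\theta^\top Y'\le1+\theta_0^\top Y$. Hence

$$\mathbb E\max_{\theta\in A}\theta^\top Y'\le1 .$$

As $\mathbb EY'=0$, this inequality remains true after translating $A$ so that its centroid is $0$. The maximum is then non-negative, and Markov's inequality gives $\mathbb P(Y'\in2A^\circ)\ge1/2$. By (F1) the volume of $A^\circ$ is at least $C^{-m}$, so $\operatorname{vrad}(A^\circ)\ge\sqrt m/C$. Now (F3) yields $\operatorname{vrad}(A)\le C/\sqrt m$, and (F4) yields

$$\operatorname{vrad}((T-T)\cap F)\le Ck^{-1/2}(k/m)^{3/2}.$$

We have $T\subseteq T-T$. By (F5) and (5), for every $1\le j\le k$ the body $T$ is covered by $2^j$ translates of $Ck^{-1/2}(k/j)^3B$.

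*Step 2: covering Euclidean balls by moment balls.* The section $K_p(Y)\cap F$ is contained in the projection of $K_p(Y)$ onto $F$, which is $K_p(Y')$. By (F2) its volume radius is at most $C\sqrt p$ if $p\le m$, and at most $C(p/m)\sqrt m$ if $p>m$. Since $p\le k$, both bounds are at most $C\sqrt p\,(k/m)^{3/2}$. By (F5) and (5), $B$ is covered by $2^j$ translates of $C\sqrt p\,(k/j)^3K_p(Y)^\circ$. Together with Step 1 we obtain a cover of $T$ by $4^j$ translates of

$$\{\theta\mid\|\theta^\top Y\|_{L_p}\le r_j\},\qquad r_j:=C(k/j)^6\sqrt{p/k}. \tag{6}$$

*Step 3: from moments to the norm.* Applying (F2) to $y-\mathbb E_\nu y$ shows that $\|y\|_{L_i}\le C_1(i/p)\|y\|_{L_p}$ for all $y\in\mathcal A$ and $i\ge p$, with an absolute constant $C_1\ge1$. Put $\kappa:=1/(4\mathrm eC_1)$. If $\|y\|_{L_p}\le\kappa h$, the exponential series and $i!\ge(i/\mathrm e)^i$ give

$$\mathbb E_\nu\exp|y|\le\exp(\kappa h)+\sum_{i>p}\Big(\frac h{4p}\Big)^i\le\exp(h/2)+h/2\le\exp(h).$$

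By homogeneity,

$$\|y\|_{L_p}\le\kappa\delta h\quad\Longrightarrow\quad\|y\|_{\nu,h}\le\delta. \tag{7}$$

Finally let $f(z)=b+\theta^\top z$ belong to $G_{\nu,h}$. Then $b=\mathbb E_\nu f\in[0,h]$, and $f\ge0$ implies $\theta\in hT$. Choose $j:=\lceil C_2k\rho^{1/12}\rceil$. Since $\sqrt{p/k}\le\delta\sqrt\rho$, a large absolute constant $C_2$ ensures $r_j\le\kappa\delta/2$. As $\rho$ is small, we have $j\le k$.

Approximate $\theta$ by the cover (6), scaled by $h$, and round $b$ down to a multiple of $\kappa\delta h/2$. By (7) this covers $G_{\nu,h}$ with $(C/\delta)4^j$ balls of radius $\delta$. Since $k\rho^{1/12}\ge1$, the stated bound follows. ∎

## 3 Approximation Algorithm

Fix $0<\varepsilon\le1/2$. The levels $d=0,1,\dots$ of the recursion have the parameters

$$\eta_0:=\frac1{\lceil50/\varepsilon\rceil},\qquad\eta_d:=2^{-d}\eta_0,\qquad h_0:=\frac k{\eta_0^2},\qquad h_{d+1}:=\eta_dh_d .$$

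The last level $D$ is the smallest index with $h_D\le\eta_0$. Since $h_d\le k\eta_0^{d-2}$, we have $1\le D\le4+\log_2k$. For $d<D$ put

$$R_d:=\frac2{\eta_d^2},\qquad\alpha_d:=1-\frac{\eta_d^3}2,\qquad\delta_d:=\frac{\eta_d^5}{48},\qquad\zeta_d:=\frac{\eta_d^2h_d}6 .$$

These are the number of rounds, a shrinking factor, the rounding precision and the error caused by one rounding. The accumulated loss is described by

$$\gamma_D:=(1+\eta_0)^{-2},\qquad\gamma_d:=(1-6\eta_d)\gamma_{d+1},$$

so that $\gamma_0\ge1-14\eta_0$. We write $\mathrm{poly}$ for quantities bounded by $(k/\varepsilon)^{O(1)}$. All of the above parameters and their inverses are of this size.

### 3.1 The Recursion

Consider a tilt $\nu$ at level $d<D$, with $G=G_{\nu,h_d}$ and the corresponding norm. A *net* is a finite set $\mathcal N$ with $0\in\mathcal N\subseteq2G$ such that every point of $G$ is within distance $\delta_d/2$ of $\mathcal N$. A *label* of $f\in\mathcal A$ is a point $\sigma\in\mathcal N$ with $\|f-\sigma\|\le\delta_d$. The search for a label must succeed if $f\in G$ and may fail otherwise. We show in Section 3.2 how to compute nets and labels.

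Algorithm 1 extends walks by one piece per round. The function $\sigma$ describes the part of the walk already built, and $\tau$ is a guess for the part that will follow the new piece.

---

**Algorithm 1** $\mathrm{Search}(d,\nu,\lambda,S)$

**Input:** level $d$, tilt $\nu$, scale $\lambda>0$, vertex set $S$
**Output:** a list of walks starting in $S$

1. If $d=D$, compute weights with $\mathbb E_\nu a_e\le w_e\le(1+\eta_0)\mathbb E_\nu a_e$. By one run of Dijkstra's algorithm, return a $w$-shortest path from $S$ to every reachable vertex.
2. Otherwise write $\eta=\eta_d$, $\alpha=\alpha_d$, $R=R_d$, compute a net $\mathcal N$, and set
$$\lambda_j:=(1-2\eta)\alpha^{2j}\lambda,\qquad b_j(W):=(1-2\eta)\gamma_{d+1}\lambda_j\,a(W).$$
3. Let $L_0$ contain the empty walk at each vertex of $S$, with label $0$. Let $L_1,\dots,L_R$ be empty.
4. For $j=0,\dots,R-1$ and all $(\sigma,\tau)\in\mathcal N^2$:
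   - Let $S_\sigma$ be the set of end vertices of the walks in $L_j$ with label $\sigma$.
   - Call $\mathrm{Search}\big(d+1,\ \nu^{\alpha(\sigma+\tau)},\ (1-2\eta)\alpha\lambda_j,\ S_\sigma\big)$.
   - Append each returned walk $Q$ to the walk in $L_j$ which has label $\sigma$ and ends where $Q$ starts. Call the result $W'$.
   - Search for a label of $b_{j+1}(W')$. If one is found, store $W'$ with this label in $L_{j+1}$, unless a walk with the same end vertex and label is already there.
5. Return $L_0\cup\dots\cup L_R$.

---

**Lemma 2** *Let $P$ be a path from a vertex of $S$ to a vertex $v$. Suppose that $\lambda M(a_e)\le\zeta_{D-1}$ for all arcs $e$ of $P$, and that $\Phi_\nu(\lambda a(P))\le h_d$. Then $\mathrm{Search}(d,\nu,\lambda,S)$ returns a walk $Q$ from $S$ to $v$ with $\Phi_\nu(\gamma_d\lambda a(Q))\le h_d$.*

*Proof* We use downward induction on $d$ and write $h=h_d$, $\Phi=\Phi_\nu$.

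For $d=D$ the returned path $Q$ satisfies

$$\lambda\,\mathbb E_\nu a(Q)\le\lambda w(Q)\le\lambda w(P)\le(1+\eta_0)h .$$

Since $h\le\eta_0$, the function $f:=\gamma_D\lambda a(Q)$ has mean at most $h/(1+h)$. A non-negative log-concave random variable satisfies $\mathbb Ef^i\le i!\,(\mathbb Ef)^i$ [13]. Hence $\mathbb E_\nu\exp(f)\le1/(1-\mathbb E_\nu f)\le1+h$, which gives $\Phi(f)\le h$.

Now let $d<D$. We drop the index $d$ and put $h':=h_{d+1}=\eta h$, so that $\eta h'=6\zeta$. Lemma 1(b) with $\xi=\eta^3/2$ gives

$$|\Phi(\alpha f+y)-\Phi(\alpha f)|\le\zeta\qquad\text{for }f\in G,\ \|y\|\le4\delta. \tag{8}$$

We construct vertices $v_0,v_1,\dots$ along $P$ and walks $W_j\in L_j$ ending in $v_j$. Let

$$f_j:=b_j(W_j)+\lambda_j\,a(P[v_j,v]).$$

Until the construction stops, we maintain

$$\Phi(f_j)\le h-2h'-3j\zeta. \tag{9}$$

For $j=0$ take the first vertex of $P$ and the empty walk. Then (9) follows from convexity and $\Phi(0)=0$. Suppose that (9) holds for $j$. Since $\Phi(f_j)\ge0$ and $3R\zeta=h$, we have $j<R$, so round $j$ is executed.

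*Choice of the next piece.* For a vertex $u$ of $P[v_j,v]$ put

$$g_u:=\lambda_j\,a(P[v_j,u]),\qquad\Delta_u:=\Phi(\alpha f_j)-\Phi(\alpha(f_j-g_u)).$$

Along $P$ the numbers $\Delta_u$ start at zero, are non-decreasing, and grow by at most $\zeta$ per arc. Let $v_{j+1}$ be the last vertex $u$ with $\Delta_u\le(1+\eta)h'$, and write $g$ and $\Delta$ for the corresponding values. Then

$$v_{j+1}=v\qquad\text{or}\qquad\Delta\ge(1+\eta)h'-\zeta=h'+5\zeta. \tag{10}$$

*The recursive call.* Let $r:=\lambda_j\,a(P[v_{j+1},v])$. Since $0\le r\le f_j$, we have $r\in G$, so some $\tau\in\mathcal N$ satisfies $\|r-\tau\|\le\delta$. Let $\sigma$ be the label stored with $W_j$, and put $\omega:=\alpha(\sigma+\tau)$. As $f_j-g=b_j(W_j)+r$, we have $\|\omega-\alpha(f_j-g)\|\le2\delta$.

Both $f_j-g$ and $f_j-2\eta g$ lie in $G$. By (8) and convexity,

$$|\Phi(\omega)-\Phi(\alpha(f_j-g))|\le\zeta \tag{11}$$

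and

$$\Phi(\omega+(1-2\eta)\alpha g)\le\Phi(\alpha(f_j-2\eta g))+\zeta\le\Phi(\alpha(f_j-g))+(1-2\eta)\Delta+\zeta .$$

With (4) it follows that

$$\Phi_{\nu^\omega}((1-2\eta)\alpha g)\le(1-2\eta)(1+\eta)h'+2\zeta\le h'.$$

We have $v_j\in S_\sigma$, and the scale of the call for $(\sigma,\tau)$ is at most $\lambda$. So the induction hypothesis applies to $P[v_j,v_{j+1}]$. The call returns a walk $Q$ from $S_\sigma$ to $v_{j+1}$ with $\Phi_{\nu^\omega}(\alpha b_j(Q))\le h'$. For the non-negative function $y:=\omega+\alpha b_j(Q)$, relations (4), (11) and (9) give

$$\Phi(y)\le\Phi(f_j)-\Delta+h'+\zeta\le h-h'+\zeta. \tag{12}$$

In particular $y\in G$.

*The stored walk.* The algorithm appends $Q$ to a walk $W\in L_j$ with label $\sigma$, which need not be $W_j$. The resulting walk $W'$ satisfies

$$b_{j+1}(W')+\alpha^2r=\alpha y+\alpha^2(b_j(W)-\sigma)+\alpha^2(r-\tau).$$

The left-hand side is thus within distance $2\delta$ of $\alpha y$. By (8) and (12) its $\Phi$-value is at most $h-h'+2\zeta\le h$. Hence $b_{j+1}(W')\in G$, and a label is found.

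Consequently $L_{j+1}$ contains a walk $W_{j+1}$ which ends in $v_{j+1}$ and has the same label. Then $\|b_{j+1}(W_{j+1})-b_{j+1}(W')\|\le2\delta$, and so $\|f_{j+1}-\alpha y\|\le4\delta$. Using (8) and (12) again,

$$\Phi(f_{j+1})\le\Phi(f_j)-\Delta+h'+2\zeta. \tag{13}$$

If $v_{j+1}\ne v$, then (10) and (13) give $\Phi(f_{j+1})\le\Phi(f_j)-3\zeta$. So (9) holds for $j+1$ and we continue.

Since (9) forces $j<R$, we reach $v_{j+1}=v$ with $j+1\le R$, and there we stop. At this point $f_{j+1}=b_{j+1}(W_{j+1})$, and (9) and (13) give $\Phi(f_{j+1})\le h$. Finally $\alpha^{2R}\ge1-2\eta$, so

$$b_{j+1}(W_{j+1})\ge(1-2\eta)^3\gamma_{d+1}\lambda\,a(W_{j+1})\ge\gamma_d\lambda\,a(W_{j+1}).$$

By monotonicity of $\Phi$, the walk $W_{j+1}$ has the required property. ∎

### 3.2 Computing Nets and Labels

By an *integration* we mean an estimate of $\int_Z\exp(f)$ or $\int_Za_e\exp(f)$ with relative error $1/\mathrm{poly}$, where $|f|\le\mathrm{poly}$ on $Z$. The integrands are log-concave and $Z$ satisfies (3). An integration with failure probability $\pi\le1/3$ therefore takes $\mathrm{poly}\cdot\log(1/\pi)$ operations and oracle calls [18]. This is the only randomized part of the algorithm.

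For $d<D$ let $N_d$ be the bound of Theorem 1 for $h=h_d$ and radius $\delta_d/100$. Covers of convex bodies can be constructed with single-exponential overhead, see [2]. We give a direct construction for the case we need.

**Lemma 3** *Start Algorithm 1 with $d=0$ and $\nu=\mu$. Count each integration as one operation, and suppose that all integrations succeed. In every call at level $d<D$, a net with at most $N_d$ points can be computed with $2^{O(k)}N_d^2\,\mathrm{poly}$ operations, and a label search takes $N_d\,\mathrm{poly}$ operations. At level $D$ each weight takes $\mathrm{poly}$ operations.*

*Proof* *Bounds on the tilts.* Every tilt that occurs has the form $\nu=\mu^f$ with $f\ge0$. A recursive call replaces $f$ by $f+\omega$, where $\omega/4\in G_{\nu,h_d}$. By Lemma 1(a) with $\eta=1/2$ and by (4),

$$M(\omega)/8-k\le\Phi_\mu(\omega/4)\le\Phi_\mu(f+\omega/4)\le M(f)+h_0 .$$

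Thus $M(f+\omega)\le9M(f)+8(k+h_0)$. Since $D\le4+\log_2k$, we have $M(f)\le\mathrm{poly}$ in all calls. In particular each weight $w_e$ is obtained from two integrations.

*Estimating the norm.* Write $h=h_d$, and let $|y|_2$ be the Euclidean norm of the coefficient vector of $y\in\mathcal A$. By (3), the number $H:=\max_Z|y|$ lies between $|y|_2$ and $(1+2k^2)|y|_2$. Clearly $\|y\|\le H/h$.

Conversely, let $\|y\|\le1$ and, after a change of sign, $H=y(z^*)$. Then $y\ge H/2$ on $\frac34z^*+\frac14Z$. This set has $\nu$-measure at least $4^{-k}\exp(-M(f))$, so $H/2\le h+k\ln4+M(f)$. Hence

$$\Lambda^{-1}|y|_2\le\|y\|\le\Lambda|y|_2\qquad\text{for all }y,\text{ with }\Lambda=\mathrm{poly}.$$

By convexity, $\max_\pm\Phi(\pm y)\le1.01h$ implies $\|y\|\le1.01$, and $\max_\pm\Phi(\pm y)\ge0.99h$ implies $\|y\|\ge0.99$. We scan multiples of $y$ on a geometric grid and evaluate $\Phi$ with additive error $h/100$. With $\mathrm{poly}$ operations this gives an estimate between $\|y\|$ and $1.1\|y\|$. To find a label, we accept any net point whose estimated distance is at most $\delta_d$.

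To *thin* a list *at distance $r$*, we first delete all points of estimated norm above $2$. We then scan the list and keep a point if its estimated distance to every point kept so far exceeds $r$.

*Covering the unit ball.* Call a set $Y$ *good* for a norm if it has $2^{O(k)}$ points, each of norm at most $2$, and every point of the unit ball is within $1/2$ of $Y$. For such a set the sums $\sum_{i<\ell}2^{-i}y_i$ with $y_i\in Y$ cover the unit ball within $2^{-\ell}$. Moreover, the gauge of $\operatorname{conv}(Y\cup-Y)$ agrees with the norm up to a factor $2$ in each direction.

Consider the norms $\max\{\|y\|,\,2^{-i}\Lambda|y|_2\}$ for $i=0,\dots,\lceil2\log_2\Lambda\rceil$. The first is Euclidean, and a scaled integer grid gives a good set for it. The last is $\|\cdot\|$, and consecutive norms differ by a factor of at most $2$. A good set for one norm thus gives $2^{O(k)}$ points which cover the next unit ball within $1/8$. Thinning them at distance $1/4$ in the next norm gives a good set for that norm. By the volume argument, its size is bounded independently of $i$. We end with a good set $Y$ for $\|\cdot\|$.

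*Covering $G$.* For $r=1,\frac12,\frac14,\dots$ we construct sets $\mathcal N_r$ with $0\in\mathcal N_r\subseteq2G$ which cover $G$ within $r$ and have pairwise distances at least $r/5$. We start with $\mathcal N_1=\{0\}$.

Given $\mathcal N_r$, use $Y$ to cover the $r$-ball around each of its points by $2^{O(k)}$ balls of radius $r/64$. For each new center $y$ compute a function $y^+\ge0$ with

$$\|y-y^+\|\le4\min_{g\ge0}\|y-g\|+r/64 .$$

To do so, minimize the gauge of $\operatorname{conv}(Y\cup-Y)$ at $y-g$ over $g\ge0$ by the ellipsoid method [9]. The optimization oracle of $Z$ separates the constraint $g\ge0$, and a remaining small violation is removed by adding a constant. This takes $2^{O(k)}\mathrm{poly}$ operations.

Every point of $G$ is within $6r/64<r/8$ of some $y^+$. Thinning these points at distance $r/4$, with $0$ placed first, gives $\mathcal N_{r/2}$. We stop at the set $\mathcal N_r$ with $\delta_d/4<r\le\delta_d/2$, which is a net.

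For every set constructed, $\frac12\mathcal N_r\subseteq G$ has pairwise distances at least $\delta_d/40$. A ball of radius $\delta_d/100$ contains at most one of its points, so $|\mathcal N_r|\le N_d$ by Theorem 1. The bound on the work follows. ∎

### 3.3 The Main Result

**Theorem 2** *Let $U\subseteq\mathbb R^n_+$ be given as in (3), and let $0<\varepsilon\le1/2$. There is a randomized algorithm which, with probability at least $2/3$, finds a $(1+\varepsilon)$-approximate solution of Problem (2). It runs Dijkstra's algorithm $(1/\varepsilon)^{O(k)}$ times on a subdivision of the graph, and it uses*

$$(1/\varepsilon)^{O(k)}\,n\log n$$

*arithmetic operations and oracle calls in total. The implied constants are absolute.*

*Proof* *The algorithm.* If $f(z)=b+\theta^\top z$ is non-negative on $B$, then $|\theta|_2\le b$, and so $M(f)\le(1+2k^2)b$. The optimal value $\mathrm{OPT}_0$ of (1) for the costs $c_0$ therefore satisfies

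$$\mathrm{OPT}_0\le\mathrm{OPT}\le(1+2k^2)\mathrm{OPT}_0 .$$

If $\mathrm{OPT}_0=0$, the nominal solution is optimal. Otherwise we try the scales $\lambda=(1-\eta_0)^ih_0/\mathrm{OPT}_0$ for $0\le i\le\lceil\ln(1+2k^2)/\eta_0\rceil$. One of them satisfies

$$(1-\eta_0)h_0\le\lambda\,\mathrm{OPT}\le h_0. \tag{14}$$

Subdivide each arc $e$ into $q:=\lceil h_0/\zeta_{D-1}\rceil=\mathrm{poly}$ arcs with cost function $a_e/q$. This does not change the cost functions of the $s$-$t$ walks. For each scale call $\mathrm{Search}(0,\mu,\lambda,\{s\})$. Among all returned $s$-$t$ walks choose one with the smallest robust value, and delete its cycles.

*The ratio.* Let $P$ be an optimal path and let $\lambda$ satisfy (14). Then $\Phi_\mu(\lambda a(P))\le h_0$, and each subdivided arc of $P$ has scaled worst-case cost at most $h_0/q\le\zeta_{D-1}$. Lemma 2 provides an $s$-$t$ walk $Q$ with $\Phi_\mu(\gamma_0\lambda a(Q))\le h_0$. By Lemma 1(a),

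$$(1-\eta_0)\gamma_0\lambda M(a(Q))\le h_0+k\ln(1/\eta_0)\le(1+\eta_0)h_0 .$$

Together with (14) we obtain

$$\frac{M(a(Q))}{\mathrm{OPT}}\le\frac{1+\eta_0}{(1-\eta_0)^2(1-14\eta_0)}\le\frac1{1-17\eta_0}\le1+\varepsilon .$$

*The number of calls.* A call at level $d<D$ makes at most $R_dN_d^2$ recursive calls. We have

$$h_d=k\,\eta_0^{d-2}\,2^{-d(d-1)/2}.$$

Since $h_d>\eta_0$ for $d<D$, we also have $1+h_d\le2h_d/\eta_0$. The parameter of Theorem 1 at level $d$ thus satisfies

$$\rho_d=\frac{1+h_d}{k(\delta_d/100)^2}\le C\,\eta_0^{d-13}\,2^{10d-d(d-1)/2}.$$

In Theorem 1 we bound the minimum by $1$ for $d<13$ and by $\rho_d^{1/12}$ otherwise. This gives

$$\sum_{d<D}\ln N_d\le Ck\ln\frac1{\eta_0}+Ck\sum_{d\ge13}\Big(\ln\frac1{\eta_0}+d\Big)2^{(10d-d(d-1)/2)/12}=O\Big(k\ln\frac1\varepsilon\Big).$$

Furthermore $\sum_{d<D}\ln R_d=O(D\ln(1/\varepsilon)+D^2)=O(k\ln(1/\varepsilon))$. Hence there are $(1/\varepsilon)^{O(k)}$ calls in total.

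*The remaining work.* Note that $\mathrm{poly}\le(1/\varepsilon)^{O(k)}$. The subdivided graph has $O(qn)$ vertices and arcs. A call returns $O(R_dN_dqn)$ walks if $d<D$, and $O(qn)$ paths if $d=D$. We store a walk by pointers to its two parts, or into a shortest path forest, together with the $k+1$ coefficients of its cost function. Only the final walk is written out, and it has $O(qn\prod_dR_d)$ arcs.

By Lemma 3, the work apart from the Dijkstra runs consists of at most $J=(1/\varepsilon)^{O(k)}n$ operations, oracle calls and integrations. We perform each integration with failure probability $1/(3J)$, at cost $\mathrm{poly}\cdot\log J$, and abort if the resulting time bound is exceeded. With probability at least $2/3$ all integrations succeed, which proves the theorem. ∎

**Corollary 1** *For sets $U\subseteq\mathbb R^n_+$ as in (3) with $k=O(\log n)$, Problem (2) has a randomized approximation scheme using $n^{O(\log(1/\varepsilon))}$ operations and oracle calls. In particular, there is a randomized polynomial-time approximation scheme for any list of non-negative scenarios whose affine hull has dimension $O(\log n)$.*

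*Proof* The first claim follows from Theorem 2. For a list of scenarios we take their convex hull. Its oracles and its normal form (3) can be computed in time polynomial in the size of the list. ∎

## 4 Budgeted-Ellipsoidal Uncertainty

Let $v_1,\dots,v_k\in\mathbb R^n$ be axes with lengths $l_1,\dots,l_k>0$, and let $\Gamma\ge1$. When restricted to these axes, the discrete and the convex set of [17] consist of the vectors $c_0+\sum_iz_il_iv_i$ with $|z|_2\le1$ and, respectively,

$$|\{i\mid z_i\ne0\}|\le\Gamma\qquad\text{or}\qquad\sum_{i=1}^kl_i|z_i|\le\Gamma .$$

In both cases the convex hull of the admissible vectors $z$ is invariant under sign changes. After scaling the coordinates it lies between the cross-polytope and the cube, and a further scaling by $\sqrt k$ gives (3). Linear optimization over it is described in [17, Lemmas 1 and 2], and separation follows by [9]. So if all scenarios are non-negative, Theorem 2 applies with a bound that does not depend on $\Gamma$.

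We can also allow every arc an individual deviation in addition to the $k$ common ones. Let $\ell_1,\dots,\ell_n>0$ and $\Gamma\in\{1,\dots,n\}$, and consider the uncorrelated discrete budgeted-ellipsoidal set

$$E_\Gamma:=\Big\{y\in\mathbb R^n\ \Big|\ \sum_e(y_e/\ell_e)^2\le1,\ |\{e\mid y_e\ne0\}|\le\Gamma\Big\}.$$

For $\Gamma=n$ this is an axis-parallel ellipsoid. We combine Theorem 2 with the linearization of the budget from [4] and a parametric linearization of the square root; compare [20].

**Corollary 2** *Let $U_0\subseteq\mathbb R^n_+$ be as in (3), and let $\Gamma$ be part of the input. Problem (2) with $U=U_0+E_\Gamma$ has a randomized $(1+\varepsilon)$-approximation using $(1/\varepsilon)^{O(k)}n^{O(1)}$ operations and oracle calls.*

*Proof* By [17, Lemma 1] the objective is $\max_{c\in U_0}c^\top x+r(x)$, where $r(x)^2$ is the sum of the $\Gamma$ largest numbers $\ell_e^2x_e$. By [4],

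$$r(x)^2=\min_{\theta\in\{0,\ell_1^2,\dots,\ell_n^2\}}g_\theta(x),\qquad g_\theta(x):=\Gamma\theta+\sum_e\max\{\ell_e^2-\theta,0\}\,x_e .$$

For all such $\theta$ and all $u>0$ we therefore have

$$r(x)\le r_{\theta,u}(x):=\frac u2+\frac{g_\theta(x)}{2u}.$$

Let $x^*$ be optimal. Then $\ell_e\le r(x^*)\le\sqrt n\,\ell_e$ for the largest $\ell_e$ on this path. Hence one of the numbers $u=\ell_e(1+\varepsilon)^i$, where $e$ is an arc and $0\le i\le\lceil\log_{1+\varepsilon}\sqrt n\rceil$, lies in $[r(x^*),(1+\varepsilon)r(x^*)]$. For this $u$ and the minimizing $\theta$ we get $r_{\theta,u}(x^*)\le(1+\varepsilon)r(x^*)$.

Each $r_{\theta,u}$ is affine with non-negative coefficients and a non-negative constant term. For each pair $(\theta,u)$ we add its linear part to $c_0$ and apply Theorem 2. With probability at least $2/3$, the best of the resulting paths has ratio at most $(1+\varepsilon)^2$. Replacing $\varepsilon$ by $\varepsilon/3$ proves the claim. ∎

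## 5 Conclusion

For shortest paths with non-negative uncertain costs, a set of dimension $k$ can be handled within $1+\varepsilon$ at the price of $(1/\varepsilon)^{O(k)}$ nominal problems. Under ETH the exponent must be linear in $k$ for every shape. In this sense the complexity of approximation schemes is governed by the dimension, and the axes may be coupled by a budget, an ellipsoid or any other convex constraint.

The constants in the exponent are large, so the algorithm is of theoretical interest. It remains open whether the same bound can be reached deterministically for general shapes. Since our recursion relies on concatenating walks, it also leaves open the corresponding question for the spanning tree and the assignment problem.

## References

1. Aissi, H., Bazgan, C., Vanderpooten, D.: Approximation of min-max and min-max regret versions of some combinatorial optimization problems. European Journal of Operational Research **179**(2), 281–290 (2007)
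2. Alon, N., Lee, T., Shraibman, A., Vempala, S.: The approximate rank of a matrix and its algorithmic applications. In: Proceedings of STOC (2013)
3. Ashvinkumar, V.: A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337 (2026)
4. Bertsimas, D., Sim, M.: Robust discrete optimization and network flows. Mathematical Programming **98**, 49–71 (2003)
5. Brazitikos, S., Giannopoulos, A., Valettas, P., Vritsiou, B.-H.: Geometry of Isotropic Convex Bodies. American Mathematical Society (2014)
6. Bubeck, S., Eldan, R.: The entropic barrier: exponential families, log-concave geometry, and self-concordance. Mathematics of Operations Research **44**(1), 264–276 (2019)
7. Chen, K., Li, J., Rabani, Y., Zhang, Y.: New results on a general class of minimum norm optimization problems. arXiv:2504.13489 (2025)
8. Giannopoulos, A., Milman, E.: M-estimates for isotropic convex bodies and their $L_q$-centroid bodies. In: Geometric Aspects of Functional Analysis. Springer (2014). Numbering as in arXiv:1402.0904
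9. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
10. Guan, Q.: A note on Bourgain's slicing problem. arXiv:2412.09075 (2024)
11. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences **63**(4), 512–530 (2001)
12. Kalai, A.T., Vempala, S.: Simulated annealing for convex optimization. Mathematics of Operations Research **31**(2), 253–266 (2006)
13. Karlin, S., Proschan, F., Barlow, R.E.: Moment inequalities of Pólya frequency functions. Pacific Journal of Mathematics **11**, 1023–1033 (1961)
14. Kasperski, A., Zieliński, P.: On the approximability of minmax (regret) network optimization problems. Information Processing Letters **109**(5), 262–266 (2009)
15. Klartag, B., Lehec, J.: Affirmative resolution of Bourgain's slicing problem using Guan's bound. Geometric and Functional Analysis **35** (2025)
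16. Kouvelis, P., Yu, G.: Robust Discrete Optimization and Its Applications. Springer (1996)
17. Kurtz, J.: Robust combinatorial optimization under budgeted-ellipsoidal uncertainty. EURO Journal on Computational Optimization **6** (2018)
18. Lovász, L., Vempala, S.: Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In: Proceedings of FOCS (2006)
19. Mendelson, S., Milman, E., Paouris, G.: Generalized dual Sudakov minoration via dimension reduction – a program. Studia Mathematica **244** (2019). arXiv:1610.09287
20. Nikolova, E.: Approximation algorithms for reliable stochastic combinatorial optimization. In: Proceedings of APPROX, pp. 338–351 (2010)
21. Paouris, G.: Concentration of mass on convex bodies. Geometric and Functional Analysis **16**, 1021–1049 (2006)
22. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: Proceedings of FOCS (2000)
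23. Rudelson, M.: Sections of the difference body. Discrete & Computational Geometry **23**, 137–146 (2000)
24. Schaefer, T.J.: The complexity of satisfiability problems. In: Proceedings of STOC (1978)
25. Warburton, A.: Approximation of Pareto optima in multiple-objective, shortest-path problems. Operations Research **35**(1), 70–79 (1987)
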